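# Optimization over Gaussian Trust Regions: What a Second Batch Is Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling allows a policy search method to optimize offline over a whole trust region. We determine what can be gained by stopping to collect new trajectories, for parameter-based exploration with bounded returns and no other assumption on the environment or the policy. The task is to return a near-optimal Gaussian hyperpolicy on $\mathbb R^d$, among those with a fixed covariance and within Kullback–Leibler divergence $K$ of the current one. At fixed accuracy, for $d\ge4K^2$ and up to factors $e^{o(K)}$, the minimax number of trajectories is $d\cdot e^K$ with one batch and $d+e^K$ with two. Further batches do not help. The two-batch algorithm identifies a good hyperpolicy before estimating its parameters; its offline step is an exhaustive search. At fixed accuracy, and allowing the error to triple, no class of hyperpolicies gains more than quadratically from adaptivity, so Gaussian trust regions are extremal. We also construct classes in which a nearly quadratic gain arrives only with the $(B+1)$-th batch, for any $B$, and an action-based Gaussian class in which the product cost persists with any number of batches.

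## 1 Introduction

Policy search methods address Reinforcement Learning (RL) problems by optimizing directly over a parametric family of controllers. *Action-based* methods explore by randomizing the actions [22]. *Parameter-based* methods draw the parameters of the controller from a *hyperpolicy*, usually a Gaussian, once per episode [23]. In both cases trajectories are the scarce resource, and Importance Sampling (IS) is the standard way to make one batch serve many candidate solutions.

Policy Optimization via Importance Sampling (POIS), by Metelli, Papini, Faccio and Restelli [16], alternates two phases. The *online* phase collects a batch. The *offline* phase maximizes an IS estimate, penalized by the divergence from the distribution that generated the data. Their analysis bounds the error for one fixed target. Bounds that hold for all targets at once multiply two quantities: the complexity of the class and an exponentiated divergence [5]. This leaves a basic question about the scheme unanswered. *Does optimizing a trust region really cost this product, or can going back online avoid it?*

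In this paper, we answer the question for Gaussian hyperpolicies with fixed covariance. Let $d$ be the number of policy parameters and $K$ the Kullback–Leibler (KL) radius of the trust region. The learner must return a member of the region. For bounded returns, fixed accuracy and $d\ge4K^2$, the minimax number of trajectories is as follows, up to factors $e^{o(K)}$.

| One batch | Two batches | Any number of batches |
|:-:|:-:|:-:|
| $d\cdot e^K$ | $d+e^K$ | $d+e^K$ |

For instance, a trust region of radius $K=0.99\log d$ can be optimized *globally* with $O(d\log^3d)$ trajectories in two batches. Up to logarithms, this is what the usual estimator spends on one gradient. Every one-batch method needs $d^{1.99-o(1)}$ trajectories. The environment may be arbitrary, and the policy need not be continuous in its parameters.

We first show that exponentially many importance samples can be placed in a random subspace of small dimension, at little cost in variance (Section 3). We then settle the one-batch problem (Section 4) and present the two-batch algorithm with its matching lower bound (Section 5). Section 6 shows that the resulting quadratic gain is the largest possible for any class of hyperpolicies, and that other classes need more batches to obtain it. Earlier work is discussed in Appendix A, and all proofs are in Appendix B.

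## 2 Preliminaries

Executing the policy with parameter $\theta\in\Theta$ for one episode yields a return $R\in[0,1]$ with mean $f(\theta)$. Episodes are independent given their parameters, and all maps are assumed measurable. A hyperpolicy $\nu$ is a distribution on $\Theta$, with expected return $J(\nu)=\mathbb E_{\theta\sim\nu}f(\theta)$.

**Batches.** Fix a class $\mathcal V$ of hyperpolicies. In each of $B$ rounds, a *$B$-batch algorithm* chooses an arbitrary list of parameters, based on its internal randomness and the earlier returns. It observes one return per entry. At the end it outputs $\hat\nu\in\mathcal V$. We write $N_B(\varepsilon)$ for the least total number of trajectories with which some such algorithm achieves

$$\Pr\Big(J(\hat\nu)\ge\sup_{\nu\in\mathcal V}J(\nu)-\varepsilon\Big)\ge\frac34\qquad\text{in every environment.}$$

The quantity $N_\infty(\varepsilon)$ allows any number of batches. Our upper bounds use only the returns. Our lower bounds use one-step environments, so they also apply to algorithms that inspect the trajectories.

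**Gaussian trust regions.** After an affine change of coordinates, the current hyperpolicy is $\mathcal N(0,I_d)$. Until Section 6 the class is

$$\mathcal V=\{\mathcal N(\mu,I_d):|\mu|\le r\},\qquad K=r^2/2,$$

where $|\cdot|$ is the Euclidean norm. On its boundary the KL divergence from $\mathcal N(0,I_d)$ is $K$, and the exponentiated 2-Rényi divergence used in [16] is $e^{2K}$.

Throughout, $g$ denotes a standard Gaussian vector. We write $J(\mu)=\mathbb Ef(\mu+g)$ and $J^*=\max_{|\mu|\le r}J(\mu)$. The function $J$ is smooth and 1-Lipschitz, since $\nabla J(\mu)=\mathbb E[f(\mu+g)g]$. The letter $C$ denotes sufficiently large universal constants. For $K\ge1$ and $0<\varepsilon\le1/4$ we set

$$\Gamma=(K/\varepsilon)^C\exp\Big(C\sqrt{K\log(K/\varepsilon)}\Big),$$

which is $e^{o(K)}$ for fixed $\varepsilon$.

**Hermite expansions.** Every $F\in L^2(\mathcal N(0,I_d))$ has an orthogonal expansion $F=\sum_{k\ge0}F_k$ by degree, with $F_1(z)=\langle\mathbb E[F(g)g],z\rangle$. For $t\in[-1,1]$,

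$$\mathbb EF\big(tz+\sqrt{1-t^2}\,g\big)=\sum_kt^kF_k(z).\tag{1}$$

Nelson's hypercontractive inequality [19] states that, for $t\in[0,1]$,

$$\sum_kt^k\|F_k\|_2^2\le\|F\|_{1+t}^2.\tag{2}$$

## 3 Evaluation via Low-Rank Importance Sampling

Given a target $\nu$, a sampling distribution $Q$ and a level $W\ge1$, the *truncated weight* [13] is $\bar w=\min\{W,d\nu/dQ\}$. Any part of $\nu$ singular to $Q$ is discarded. We call $1-\mathbb E_Q\bar w$ the *lost mass*. If each $\theta_j$ has law $Q$, the estimator

$$\hat J=\frac1M\sum_{j=1}^M\bar w(\theta_j)R_j\tag{3}$$

has mean at most $J(\nu)$, and its bias is at most the lost mass. The following facts are standard.

**Lemma 3.1.**

*(a) Let $Q=\mathcal N(0,I_d)$ and $\nu=\mathcal N(\mu,I_d)$ with $|\mu|\le r'$, and let $q\in(0,1)$. If $\log W\ge r'^2/2+r'\sqrt{2\log(1/q)}$, the lost mass is at most $q$.*

*(b) For any $Q$, consider $L$ targets, each with lost mass at most $\varepsilon\le1$. With $M\ge CW\log(2L)/\varepsilon^2$ independent samples, the target maximizing (3) is within $2\varepsilon$ of the best one with probability at least $0.95$.*

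For a Gaussian target the weight is $\exp(\langle\mu,\theta\rangle-|\mu|^2/2)$. Evaluating (3) on independent samples thus requires about $e^K$ inner products with $\mu$. In Section 5 the vector $\mu$ will be unknown, and every inner product will cost trajectories. We therefore place the samples in a small subspace.

**Theorem 3.2.** *Let $Q=\mathcal N(0,I_d)$, $W\ge e$ and $\tau\in(0,1]$. Let $c_1,\dots,c_M\in\mathbb R^n$ be unit vectors with $|\langle c_j,c_{j'}\rangle|\le\tau/\log W$ for $j\ne j'$. Let $Z\in\mathbb R^{d\times n}$ have independent standard Gaussian entries, and set $\theta_j=Zc_j$. Then each $\theta_j$ has law $Q$, and for every fixed target*

$$\operatorname{Var}\hat J\le\frac WM+e^2\tau.$$

*Such vectors exist whenever $n>4(\log M)(\log W)^2/\tau^2$.*

When $M$ and $W$ are exponential in $K$, the rank $n$ is polynomial in $K$. All $M$ weights of a Gaussian target are determined by $|\mu|$ and the $n$ numbers $Z^\top\mu$, which we call the *sketch* of $\mu$.

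## 4 Optimization with One Batch

With one batch, maximizing a truncated IS estimate over a net of the trust region is essentially optimal. No choice of sampling distribution, correlation between samples or estimator removes the product.

**Theorem 4.1.** *Let $K\ge1$ and $0<\varepsilon\le1/4$. For the Gaussian trust region, $N_1(\varepsilon)\le\Gamma\,d\,e^K$. If $K\ge8$ and $d\ge4K^2$, then*

$$N_1(\varepsilon)\ge\frac{d\,e^{K-2r-4}}{12K}.$$

## 5 Policy Optimization with Two Batches

### 5.1 Parameter-based exploration

The following is our main result.

**Theorem 5.1.** *Let $K\ge1$ and $0<\varepsilon\le1/4$. For the Gaussian trust region in any dimension,*

$$N_2(\varepsilon)\le\Gamma e^K+\frac{CK^3}{\varepsilon^4}\,d.$$

*The two terms bound the sizes of the two batches. The first batch alone estimates $J^*$ within $\varepsilon$ with probability at least $0.9$. If $K\ge8$ and $d\ge4K^2$, then*

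$$N_\infty(\varepsilon)\ge\max\Big\{\frac d8,\ \frac12e^{K-2r-4}\Big\}.$$

The first batch has a size independent of $d$, and each of its parameters is marginally distributed as the current hyperpolicy. It tells the learner how much improvement is available and where to sample next. The second batch is needed only to obtain the coordinates of the solution.

We describe the algorithm for $\varepsilon\le1/100$ and a final error of $90\varepsilon$. Set

$$\kappa=\frac1{\sqrt{1+r^2}},\qquad\rho=r\kappa,\qquad A=\frac{r^2}{\varepsilon\kappa},\qquad m=\Big\lceil\frac{A^2}{\varepsilon^2}\Big\rceil,$$

$$W=\Big\lceil\exp\Big(\frac1{2\kappa^2}+\frac1\kappa\sqrt{2\log(A/\varepsilon)}\Big)\Big\rceil,\qquad M=mW.$$

**Implicit candidates.** To a point $a\in\mathbb R^d$, called an *anchor*, we associate the local gradient

$$b(a)=\mathbb E[f(\rho a+\kappa g)\,g],\qquad|b(a)|\le1.$$

Draw independent anchors $a_1,\dots,a_M\sim\mathcal N(0,I_d)$. A *candidate* is a set $S\subseteq[M]$ with $|S|\le2m$. It represents the vector

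$$h_S=\frac Am\sum_{j\in S}b(a_j)$$

and its projection $\mu_S$ onto the ball of radius $r$.

**Lemma 5.2.** *With probability at least $0.95$ over the anchors, some candidate satisfies $J(\mu_S)\ge J^*-7\varepsilon$.*

Estimating all the vectors $b(a_j)$ would again cost about $d\,e^K$ trajectories. We estimate only their sketches, by finite differences. Set

$$n=\Big\lceil\frac{CA^4\log^3M}{\varepsilon^4}\Big\rceil,\qquad\eta=\frac{\varepsilon}{CA\sqrt n},\qquad L=\lceil Cm\log M\rceil,$$

and fix $c_1,\dots,c_M$ as in Theorem 3.2 with $\tau=\varepsilon^2$.

**Algorithm 1 (two-batch optimization).**

1. *First batch.* Draw the anchors. Then repeat the following $L$ times independently.
   - Draw a standard Gaussian matrix $Z\in\mathbb R^{d\times n}$, with columns $z_1,\dots,z_n$.
   - For each $j\le M$, run one trajectory at $Zc_j$, obtaining the return $R_j$.
   - For each $j\le M$ and $i\le n$, run $\lceil\eta^{-4}\rceil$ pairs of trajectories at $\rho a_j+\kappa(\pm\eta z_i+\sqrt{1-\eta^2}\,g)$, with a fresh $g$ for each pair. Let the $i$-th entry of $Y_j\in\mathbb R^n$ be the average of $(R^+-R^-)/(2\eta)$.

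2. *Offline optimization.* For each candidate $S$ and each repetition, compute $\hat y=\frac Am\sum_{j\in S}Y_j$, $\hat\ell=|\hat y|/\sqrt n$, and
$$\frac1M\sum_{j=1}^M\min\Big\{W,\ \exp\Big(\min\{1,r/\hat\ell\}\langle\hat y,c_j\rangle-\tfrac12\min\{\hat\ell,r\}^2\Big)\Big\}R_j.\tag{4}$$
The *score* of $S$ is the median of (4) over the repetitions. Let $\hat S$ have the largest score.

3. *Second batch.* For each $j\in\hat S$, run $d$ trajectories at $\rho a_j+\kappa g$, with a fresh $g$ each time. Let $\hat b_j$ be the average of $Rg$. Output the projection of $\frac Am\sum_{j\in\hat S}\hat b_j$ onto the ball of radius $r$.

**Lemma 5.3.** *For any fixed anchors, with probability at least $0.99$, the score of every candidate $S$ is within $34\varepsilon$ of $J(\mu_S)$.*

### 5.2 Action-based exploration

The saving does not extend to action-based exploration in general. Consider one-step problems with a uniformly random state $x\in[X]$ and actions in $\mathbb R^{d_0}$, where $d_0=\lceil4K^2\rceil$. Take the policies $\mathcal N(\mu_x,I_{d_0})$ with $|\mu_x|\le r$ for all $x$. They have $d=Xd_0$ parameters, and their trajectory distributions lie within KL divergence $K$ of that of the zero-mean policy.

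**Proposition 5.4.** *Let $K\ge8$. Any algorithm that returns a $1/4$-optimal member of this class with probability $3/4$ in every environment needs at least*

$$\frac{d\,e^{K-2r-4}}{500\,d_0}$$

*trajectories, regardless of the number of batches.*

## 6 Arbitrary Hyperpolicy Classes

At $K=\log d$, Theorems 4.1 and 5.1 give $N_1=d^{2+o(1)}$ and $N_2=d^{1+o(1)}$ for every fixed $\varepsilon\le1/4$. The exponent 2 is the largest possible, in the following sense.

**Theorem 6.1.** *Let $\mathcal V$ be any class of hyperpolicies on any parameter space, and let $0<\varepsilon\le1$. If $N_\infty(\varepsilon)\le N$ for an integer $N\ge1$, then*

$$N_1(3\varepsilon)\le CN^2/\varepsilon^2.$$

*The bound is attained by sampling independently from one distribution and maximizing (3) over a finite list of hyperpolicies.*

For Gaussian trust regions the whole gain comes with the second batch. In other classes it can come at any later point.

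**Theorem 6.2.** *For every $B\ge1$ and every power of two $n\ge100B$, there is a finite class of hyperpolicies such that*

$$N_B(1/4)\ge\frac{n^2}{400B},\qquad N_{B+1}(\varepsilon)\le(C/\varepsilon)^{13}Bn\log n\quad\text{for all }0<\varepsilon\le1/4.$$

## 7 Discussion and Conclusions

We have quantified the value of alternating online and offline optimization. For a Gaussian trust region with fixed covariance, finding a good update costs about $e^K$ trajectories, and obtaining its coordinates costs about $d$. A single batch must pay the product, because it cannot know where the second kind of effort is needed. One return to the environment reduces the cost to the sum.

These are statements about sample complexity. Algorithm 1 enumerates $\exp(\mathrm{poly}(K/\varepsilon))$ candidates, and we have not optimized its polynomial factors. The lower bounds use the requirement that the output belong to the class. We leave open whether the offline step can run in time polynomial in $d$ and $e^K$, and whether the sum law holds when the covariance is optimized together with the mean.

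## Index of the Appendix

- Appendix A compares the results with earlier work and credits the tools used.
- Appendix B contains the proofs.

## A Related Works

**Importance sampling.** For one fixed target, Chatterjee and Diaconis [3] identified $e^{\mathrm{KL}}$ as the critical sample size when the log-weight is concentrated. Ma et al. [15] found the minimax evaluation risk in bandits. Uniform guarantees such as [5] multiply a divergence term by a complexity term. Theorem 4.1 shows that this product is necessary for one batch. Theorem 5.1 shows that, with two batches, the entire region can be optimized for essentially the price of evaluating one target by IS, plus a term linear in $d$. The analyses of trajectory reuse and variance reduction in [2, 17, 18] concern gradient-based updates rather than global optimization over a region.

**Adaptive policy optimization.** Regret bounds that share samples across policies appear in [9, 20]. For convex model classes, Chen et al. [4] place the adaptive sample complexity between the maximum and the product of an exploration term and a covering term. For Gaussian trust regions, our results close the corresponding gap at its lower end. Theorem 6.1 is related to their upper bound, but uses a single batch. Its list of hyperpolicies comes from running an algorithm on uninformative data, an argument also used in [4, 12].

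**Learning with queries.** The closest precedent for the sum law is due to Diakonikolas, Kane and Ma [8]. They learn halfspaces of bias $p$ under the Gaussian distribution with roughly $d+1/p$ adaptive membership queries, whereas label queries cost roughly $d/p$. Their algorithm exploits the geometry of halfspaces. Theorem 5.1 optimizes an arbitrary bounded return and needs only two rounds.

**Tools.** Smoothed gradients at random points are used to find relevant directions in [6, 7], and De, Mossel and Neeman [6] access such gradients implicitly through inner products. Lemma 5.2 combines a stationarity condition with Maurey's sampling argument [21]. Theorem 3.2 is a second-moment relative of the theorem of Klartag and Regev [14], who used hypercontractivity to show that random subspaces sample small sets well. Theorem 6.2 follows Canonne and Gur [1] in encoding a pointer-chasing problem, and uses Fourier hashing as in [10, 11].

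## B Proofs and Derivations

### B.1 Evaluation

**Proof of Lemma 3.1.** (a) Under $\nu$, the log-weight is distributed as $|\mu|^2/2+|\mu|\xi$ with $\xi\sim\mathcal N(0,1)$. It exceeds $\log W$ with probability at most $q$, and this probability bounds the lost mass.

(b) Each summand of (3) lies in $[0,W]$ and has second moment at most $W$. By Bernstein's inequality and a union bound, all $L$ estimates are within $\varepsilon/2$ of their means with probability $0.95$. Each mean lies in $[J(\nu)-\varepsilon,J(\nu)]$. ∎

**Proof of Theorem 3.2.** The vectors $\theta_j$ and $\theta_{j'}$ are jointly Gaussian and standard, with cross-covariance $tI_d$, where $t=\langle c_j,c_{j'}\rangle$. Put $F=\bar wf$ and $t_0=1/\log W\le1$. Since $0\le F\le W$ and $\mathbb EF\le1$, we have $\mathbb EF^{1+t_0}\le W^{t_0}=e$.

For $j\ne j'$ we have $|t|\le\tau t_0$. By (1) and (2),

$$\operatorname{Cov}\big(\bar w(\theta_j)R_j,\ \bar w(\theta_{j'})R_{j'}\big)=\sum_{k\ge1}t^k\|F_k\|_2^2\le\tau\sum_{k\ge1}t_0^k\|F_k\|_2^2\le\tau\|F\|_{1+t_0}^2\le e^2\tau.$$

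Each summand has variance at most $W$, which gives the variance bound.

For existence, draw the $c_j$ uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, some pair violates the condition with probability at most $M^2\exp(-n\tau^2/(2\log^2W))<1$. ∎

### B.2 Upper bounds for Gaussian trust regions

**Proof of the upper bound in Theorem 4.1.** The ball has an $\varepsilon/3$-net with at most $(1+6r/\varepsilon)^d$ points. Apply Lemma 3.1 to this net, with $r'=r$ and lost mass $\varepsilon/3$, and use that $J$ is 1-Lipschitz. ∎

**Proof of Lemma 5.2.** Let $\mu^\circ$ maximize $J(\mu)-\varepsilon|\mu|^2/(2r^2)$ over the ball. Then $J(\mu^\circ)\ge J^*-\varepsilon/2$. The first-order optimality condition gives

$$\nabla J(\mu^\circ)=\lambda\mu^\circ\qquad\text{for some }\lambda\ge\varepsilon/r^2.$$

Since $\rho^2+\kappa^2=1$, we have $J(\mu)=\mathbb Ef(\mu+\rho g'+\kappa g)$ for an independent copy $g'$ of $g$. Differentiating the density of $\mu+\kappa g$ yields

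$$\nabla J(\mu)=\frac1\kappa\,\mathbb E_{a\sim\mathcal N(\mu/\rho,I_d)}\,b(a).$$

Hence

$$\mu^\circ=At\;\mathbb E_{a\sim\mathcal N(\mu^\circ/\rho,I_d)}\,b(a),\qquad t=\frac{\varepsilon}{r^2\lambda}\in(0,1].$$

Let $\bar w$ be the truncated weight of $\mathcal N(\mu^\circ/\rho,I_d)$ with respect to $\mathcal N(0,I_d)$. As $|\mu^\circ|/\rho\le1/\kappa$, its lost mass is at most $\varepsilon/A$ by Lemma 3.1(a).

For the analysis only, form a random set $S$ by including each $j$ independently with probability $t\bar w(a_j)/W$. Taking expectations over the anchors as well, and using $M=mW$,

$$\mathbb Eh_S=At\,\mathbb E[\bar w(g)b(g)],\qquad|\mathbb Eh_S-\mu^\circ|\le\varepsilon,\qquad\operatorname{Var}|S|\le\mathbb E|S|\le m.$$

The $M$ contributions to $h_S$ are independent, so

$$\mathbb E|h_S-\mathbb Eh_S|^2\le(A/m)^2\,\mathbb E|S|\le\varepsilon^2.$$

By Chebyshev's inequality, $|S|\le2m$ and $|h_S-\mu^\circ|\le6\varepsilon$ with probability at least $1-1/m-1/25\ge0.95$. Such a set therefore exists with at least this probability over the anchors. Projection onto the ball does not increase the distance to $\mu^\circ$, so $J(\mu_S)\ge J^*-7\varepsilon$. ∎

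**Proof of Lemma 5.3.** Fix the anchors, a candidate $S$ and one repetition. Write $h=h_S$, $\ell=|h|\le2A$ and $y=Z^\top h$.

*Step 1: the sketch.* Let $F(z)=f(\rho a_j+\kappa z)$. Then $\|F\|_2\le1$ and $F_1(z)=\langle b(a_j),z\rangle$. By (1),

$$\mathbb E[Y_{ji}\mid Z]=\langle b(a_j),z_i\rangle+\sum_{k\ge3,\ k\text{ odd}}\eta^{k-1}F_k(z_i).$$

The last sum has second moment at most $\eta^4$. The conditional variance of $Y_{ji}$ is at most $\eta^4/(4\eta^2)$. Thus

$$\mathbb E\big(Y_{ji}-\langle b(a_j),z_i\rangle\big)^2\le\eta^4+\eta^2/4\le\eta^2.$$

The triangle inequality in $L^2$ gives $\mathbb E|\hat y-y|^2\le4A^2n\eta^2=4\varepsilon^2/C^2$.

*Step 2: the weights.* Each of the following events has probability at least $0.99$:

$$|\hat y-y|\le\frac\varepsilon2,\qquad\Big|\frac{|y|}{\sqrt n}-\ell\Big|\le20A\sqrt{\frac2n},\qquad\max_j|\langle y,c_j\rangle|\le2A\sqrt{2\log(200M)}.$$

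The first follows from Step 1 and Markov's inequality. For the second, $y\sim\mathcal N(0,\ell^2I_n)$, and a $\chi^2_n$ variable $V$ satisfies $\mathbb E(\sqrt{V/n}-1)^2\le\mathbb E(V/n-1)^2=2/n$. The third is a Gaussian union bound. On these events $|\hat\ell-\ell|\le30A/\sqrt n$.

The exact log-weight of $\mathcal N(\mu_S,I_d)$ at $Zc_j$ is

$$\min\{1,r/\ell\}\langle y,c_j\rangle-\tfrac12\min\{\ell,r\}^2.$$

As functions of $\ell$, the factor $\min\{1,r/\ell\}$ is 1-Lipschitz and the last term is $r$-Lipschitz. The exponent in (4) therefore differs from the exact log-weight by at most

$$|\hat y-y|+|\hat\ell-\ell|\big(|\langle y,c_j\rangle|+r\big)\le\frac\varepsilon2+O\Big(A^2\sqrt{\frac{\log M}{n}}\Big)\le\varepsilon.$$

So every truncated weight in (4) is within a factor $e^{\pm\varepsilon}$ of the exact one.

*Step 3: the estimate.* Let $\tilde J$ be (4) computed with exact weights. Given the anchors, $\mu_S$ does not depend on $Z$. Theorem 3.2 gives

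$$\operatorname{Var}\tilde J\le1/m+e^2\varepsilon^2\le9\varepsilon^2.$$

The bias is at most $\varepsilon$ by Lemma 3.1(a). Hence $|\tilde J-J(\mu_S)|\le31\varepsilon$ with probability at least $0.99$. Returns are nonnegative, so with probability at least $0.96$ the estimate (4) has error at most

$$31\varepsilon+(e^\varepsilon-1)(1+31\varepsilon)\le34\varepsilon.$$

*Step 4: all candidates.* The repetitions are independent given the anchors. By Hoeffding's inequality, the median has error above $34\varepsilon$ with probability at most $e^{-L/3}$. There are at most $(M+1)^{2m}$ candidates, and the choice of $L$ completes the proof. ∎

**Proof of the upper bound in Theorem 5.1.** By Lemmas 5.2 and 5.3, with probability at least $0.94$ the largest score is within $41\varepsilon$ of $J^*$, and $J(\mu_{\hat S})\ge J^*-75\varepsilon$.

Condition on the first batch. The vectors $\hat b_j$ are independent and unbiased, and $\mathbb E|\hat b_j-b(a_j)|^2\le\mathbb E|g|^2/d=1$. Therefore

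$$\mathbb E\Big|\frac Am\sum_{j\in\hat S}\hat b_j-h_{\hat S}\Big|^2\le\frac{2A^2}{m}\le2\varepsilon^2.$$

With probability at least $0.99$, the output is within $15\varepsilon$ of $\mu_{\hat S}$. It is thus $90\varepsilon$-optimal with probability at least $0.93$.

No parameter in step 1 of the algorithm depends on a return, so that step is a single batch. Its size is $LM(1+2n\lceil\eta^{-4}\rceil)$. The quantities $m$, $\log M$, $n$, $1/\eta$ and $L$ are polynomial in $K/\varepsilon$, and

$$\log W\le K+C\sqrt{K\log(K/\varepsilon)}.$$

The first batch therefore has size at most $\Gamma e^K$. The second has size at most $2md\le CK^3d/\varepsilon^4$. Replacing $\varepsilon$ by $\varepsilon/100$ proves the claim. ∎

### B.3 Lower bounds for Gaussian trust regions

Assume $K\ge8$ and $d\ge4K^2$, so that $r\ge4$ and $d\ge r^4\ge256$. Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$. Consider the one-step environment with action $\theta$ and deterministic return

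$$f_u(\theta)=\mathbf 1\big\{\langle u,\theta\rangle\ge r-2,\ \ |\theta|^2\le d+r^2+10\sqrt d\big\}.$$

Call $\mu$ *aligned* if $\langle u,\mu\rangle\ge r/2$, and set $p=e^{-K+2r+4}$. We use three facts.

**(i) $J^*\ge0.91$, and $J(\mu)\le1/2$ unless $\mu$ is aligned.** Under $\mathcal N(ru,I_d)$, the first condition in $f_u$ holds with probability above $0.97$. The second fails with probability at most $(2d+4r^2)/(100d)\le0.06$, by Chebyshev's inequality. If $\mu$ is not aligned, then $\langle u,\mu\rangle<r-2$, and the first condition holds with probability at most $1/2$.

**(ii) A fixed $\mu$ with $|\mu|\le r$ is aligned with probability at most $e^{-d/8}$.** This follows from Hoeffding's inequality, $\Pr(\langle u,v\rangle\ge t)\le\exp(-t^2d/(2|v|^2))$.

**(iii) A fixed $\theta$ has $f_u(\theta)=1$ with probability at most $p$.** We may assume $|\theta|^2\le d(1+11/r^2)$, since otherwise $f_u(\theta)=0$. The exponent in Hoeffding's inequality is then at least $\frac12(r-2)^2(1-11/r^2)\ge K-2r-4$.

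By (i), a successful output must be aligned. By averaging, we may fix the internal randomness of the algorithm so that it succeeds with probability at least $3/4$ over $u$. Let $N$ be its budget.

**Proof of the lower bound in Theorem 4.1.** The queried parameters are now fixed. Put $\bar p=\min\{p,1/2\}$. By (iii), each return has entropy at most $\bar p\log(e/\bar p)\le Kp$. The mutual information between $u$ and the output is therefore at most $NKp$. Fano's inequality and (ii) give

$$\frac34\le\frac{NKp+\log2}{d/8}.$$

Since $d\ge256$, this implies $NKp\ge d/12$. ∎

**Proof of the lower bound in Theorem 5.1.** Returns are binary, so there are at most $2^N$ possible outputs. By (ii), $3/4\le2^Ne^{-d/8}$, which gives $N\ge d/8$.

Next consider the run in which every return is zero. The true run coincides with it unless one of its at most $N$ queries has $f_u=1$. By (ii) and (iii), $3/4\le Np+e^{-d/8}$, so $N\ge1/(2p)$. ∎

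**Proof of Proposition 5.4.** In each state $x$, use the return $f_{u_x}$ in dimension $d_0$, with independent vectors $u_x$.

Fix a state $x$, the other vectors, the sequence of states and the internal randomness. Consider the run in which state $x$ always returns zero. Suppose the true run visits $x$ at most $1/(100p)$ times. Then either it coincides with the zero run, or one of the first $\lfloor1/(100p)\rfloor$ actions of the zero run in $x$ has return one. By (ii) and (iii), the probability that $x$ has so few visits and $\hat\mu_x$ is aligned is at most $1/100+e^{-d_0/8}\le0.02$.

At most $100pN$ states have more visits. The expected fraction of aligned states is thus at most $0.02+100pN/X$.

By (i), success requires an expected return of at least $0.66$, and hence a fraction of aligned states of at least $0.32$. The expected fraction is then at least $0.24$. It follows that $N\ge X/(500p)$. ∎

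### B.4 Arbitrary classes

**Proof of Theorem 6.1.** Take an algorithm that achieves accuracy $\varepsilon$ with exactly $N$ trajectories, adding unused ones if necessary.

*The sampling distribution.* Run the algorithm with all returns equal to zero. Let $Q$ be the average of $N+1$ distributions: the laws of its $N$ queries, and its expected output $\mathbb E\hat\nu$. Set $W=4(N+1)$. We claim that

$$\nu(E)\le\varepsilon+WQ(E)\qquad\text{for all }\nu\in\mathcal V\text{ and all measurable }E.\tag{5}$$

This is trivial if $WQ(E)\ge1$. Otherwise the zero run queries a point of $E$ with probability at most $1/4$. When it does not, it coincides with the run in the environment with return $\mathbf 1_E$. With probability at least $1/2$, the zero run therefore outputs $\hat\nu$ with $\hat\nu(E)\ge\nu(E)-\varepsilon$. Hence

$$(N+1)Q(E)\ge\mathbb E\hat\nu(E)\ge\frac{\nu(E)-\varepsilon}{2},$$

which proves (5).

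Apply (5) to the union of $\{d\nu/dQ>W\}$ and a $Q$-null set carrying the singular part of $\nu$. This shows that every $\nu\in\mathcal V$ has lost mass at most $\varepsilon$.

*The list.* Fix $f$, and consider Bernoulli returns with mean $f$. Given the internal randomness, each binary sequence of returns has probability at most 1 in this environment, and exactly $2^{-N}$ under fair coins. A run on fair coins thus outputs an $\varepsilon$-optimal hyperpolicy for $f$ with probability at least $\frac34\,2^{-N}$.

Make $2^{N+2}$ independent runs on fair coins, which uses no trajectories. Their outputs include an $\varepsilon$-optimal hyperpolicy with probability at least $1-e^{-3}$. Lemma 3.1(b), applied to this list, completes the proof. ∎

**Proof of Theorem 6.2.** The notation of this proof is independent of Section 5.

*The class.* Let $D=Bn\log_2n$. View a string $s\in\mathbb F_2^D$ as $B$ tables $s_1,\dots,s_B$, each with $n$ entries of $\log_2n$ bits. Define pointers by $p_0=0$ and $p_t=s_t[p_{t-1}]$. Call $s$ *accepting* if the first bit of $p_B$ is 1. Exactly half of the strings are accepting, and the zero string is not.

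Let $\Theta=[n]\times\mathbb F_2^D$, and call $\{j\}\times\mathbb F_2^D$ *block* $j$. For each $j$ and each accepting $s$, let $\nu_{j,s}$ be uniform on $\{(j,x):\langle s,x\rangle=0\}$. Writing $\hat f_j(s)=\mathbb E_x[f(j,x)(-1)^{\langle s,x\rangle}]$, we have

$$J(\nu_{j,s})=\hat f_j(0)+\hat f_j(s).$$

*Upper bound.* Let $\tau=(\varepsilon/C)^3$. For a linear map $\Lambda:\mathbb F_2^D\to\mathbb F_2^k$ and independent uniform $x,x',y$, Fourier expansion gives

$$\mathbb E\big[f(j,x)\,f(j,x')\,f(j,x+x'+\Lambda^\top y)\,(-1)^{\langle\beta,y\rangle}\big]=\sum_{s:\,\Lambda s=\beta}\hat f_j(s)^3.\tag{6}$$

By Hoeffding's inequality, $O(\tau^{-2}(k+\log(1/\delta)))$ nonadaptive trajectories estimate (6) within $\tau$ for all $\beta$ at once, with probability $1-\delta$. We call this one *probe*. We choose $\delta$ so that all probes succeed with probability $0.99$.

Call $s$ *heavy* in block $j$ if $|\hat f_j(s)|\ge\tau$. By Parseval's identity, each block has at most $\tau^{-2}$ heavy strings, and the remaining strings contribute at most $\tau$ to (6) in absolute value. With probability $0.99$, a random linear map $\Lambda_0$ to $O(\log(n/\tau))$ bits is injective on the heavy strings of each block.

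Call $(j,\beta)$ *active* if its estimate for $\Lambda_0$ is at least $7\tau$. Its fibre then contains a unique heavy string $s$, and $\hat f_j(s)^3\ge5\tau$. The estimate determines $\hat f_j(s)$ within $(2\tau)^{1/3}$. Every string not arising in this way has $\hat f_j(s)\le(9\tau)^{1/3}$.

To read a table entry of an active string, append that entry to $\Lambda_0$ and probe again. Among the sub-fibres of $\beta$, the one containing $s$ has estimate at least $3\tau$, and all others have estimate at most $2\tau$.

In batch 1, estimate every $\hat f_j(0)$ within $\tau$. In the same batch, probe every block with $\Lambda_0$ and with its extension by the entry $s_1[p_0]$. In batch $t=2,\dots,B$, read $s_t[p_{t-1}]$ for every active string. We now know which active strings are accepting.

Give each of them its estimated expected return as a score. Give each block a default option, scored by the estimate of $\hat f_j(0)$. If an active string has the best score, read all its $Bn$ entries in batch $B+1$ and output its hyperpolicy. Otherwise output a uniformly random accepting string in the best block. That string is heavy with probability at most $\tau^{-2}2^{1-D}$. Apart from the stated failure events, the error is $O(\tau^{1/3})\le\varepsilon$.

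If $\tau^{-2}2^{1-D}>0.01$, the class has only $O(n\tau^{-2})$ members, and we instead evaluate each one directly. Otherwise we use $O(Bn\tau^{-2})$ probes. In both cases the total is $O(Bn\tau^{-4}\log(n/\tau))$ trajectories, which gives the stated bound.

*Lower bound.* Use the deterministic returns $f(j,x)=\mathbf 1\{\langle s^j,x\rangle=0\}$. Choose a uniform block $j^*$ and give it a uniform accepting string. Give the other blocks independent uniform non-accepting strings. Except with probability $n2^{1-D}$, no string is zero. In that case $\nu_{j^*,s^{j^*}}$ has expected return 1, and all other members have expected return $1/2$.

Fix a block $j$, the strings of the other blocks and the internal randomness. The algorithm becomes a deterministic $B$-round procedure that queries parities of $s=s^j$. Let $q=\lfloor n/(100B)\rfloor$. *Abort* the procedure before answering any batch that would take the number of queries in block $j$ above $q$. Whether it aborts is determined by the answers to the first $B-1$ batches.

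We claim that the laws of these answers, for a uniform accepting and a uniform non-accepting $s$, are within total variation distance $2Bq/n$.

To prove the claim, let $s$ be uniform on $\mathbb F_2^D$. Let $\mathcal F_t$ be generated by the answers to the first $t$ batches and by the first $t$ tables. Given $\mathcal F_t$, the string $s$ is uniform on the affine subspace defined by the revealed linear forms. Call an entry of table $t+1$ *exposed* if the span of those forms contains a nonzero form supported on that entry. Such forms for distinct entries are linearly independent modulo the first $t$ tables, so at most $q$ entries are exposed. For $t\ge1$, the set of exposed entries is determined by $\mathcal F_{t-1}$, because the queries of batch $t$ are.

Let $G_t\in\mathcal F_t$ be the event that, for every $t'\le t$, the entry at address $p_{t'}$ of table $t'+1$ is not exposed. The event $G_0$ always holds. On $G_{t-1}$, the pointer $p_t$ is uniform given $\mathcal F_{t-1}$. Hence $\Pr(G_{t-1}\setminus G_t)\le q/n$ for $t\le B-1$. On $G_{B-1}$, acceptance has conditional probability $1/2$ given $\mathcal F_{B-1}$. The two conditional laws thus agree on $G_{B-1}$, and each gives its complement probability at most $2Bq/n$. This proves the claim.

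An algorithm with budget $N$ gives more than $q$ queries to at most $N/q$ blocks. When all strings are non-accepting, the abort probability, averaged over $j$, is therefore at most $N/(nq)$. By the claim, the abort probability for block $j^*$ is at most $N/(nq)+2Bq/n$.

Without an abort, the procedure has at most $2^q$ possible outputs. It then names $s^{j^*}$ with probability at most $2^{q+1-D}$. Altogether,

$$\frac34\le\frac N{nq}+\frac{2Bq}{n}+2^{q+1-D}+n2^{1-D}\le\frac N{nq}+0.03.$$

Since $q\ge n/(200B)$, we obtain $N\ge n^2/(400B)$. ∎
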